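# Bounding the AUC of a nearest neighbour anomaly detector: a short proof by comparing volumes

Claude

*Autonomous unpublished manuscript*

**Abstract** The analysis of gravity-defiant learning curves by Ting, Washio, Wells and Aryal rests on a theorem which bounds the expected AUC of a nearest neighbour anomaly detector in terms of an inradius and a covering radius. Their proof estimates the density of the anomaly scores at every radius. This paper shows that no density estimate is needed. The upper bound follows by covering the anomalies with shells, and the lower bound by shrinking a convex set towards a sample point. The proof is self-contained, gives explicit constants and reduces both remainder terms.

**Keywords** Learning curve · Anomaly detection · Nearest neighbour · Convex geometry · AUC

## 1 Introduction

A nearest neighbour anomaly detector draws a random subsample and scores each instance by its distance to that subsample. Its learning curve records how the area under the receiver operating characteristic curve (AUC) depends on the subsample size $\psi$. Ting et al. (2017) observed that a small subsample often outperforms a large one, and called this behaviour 'gravity-defiant'. Their main theorem bounds the expected AUC from both sides in terms of $\psi$, the proportion $\alpha$ of normal instances, and two radii determined by the subsample.

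We contribute the following:

1. A proof of that theorem from two elementary comparisons of volume. It uses no surface integrals, no binomial sums and no cited geometric estimate.
2. Smaller remainders. The term $O((1-\alpha)\psi^2)$ in the upper bound becomes $\alpha(1-\alpha)^2\psi$, and the term $O((1-\alpha)\psi)$ in the lower bound is not needed.
3. Explicit constants in the lower bound, independent of the subsample and its size. They exist even for distributions on which the density estimate of the original proof fails.

Section 2 reviews earlier analyses. Section 3 sets out the model and the results, and Sect. 4 compares them with the originals. Section 5 concludes, and Appendix 1 contains the complete proof.

## 2 Analyses of nearest neighbour anomaly detectors

Sugiyama and Borgwardt (2013) advocated the detector based on one small subsample and bounded its probability of success from below. They pointed out that a small subsample is likely to contain no anomalies.

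The closest work is Ting et al. (2017), which contains the only earlier proof of the theorem that we know of. It bounds the score density of anomalies and the score distribution of normal instances, each from both sides. It then integrates these four bounds and averages over a binomial distribution. The model, the two radii and the form of the theorem are theirs, as is the idea of isolating the subsamples without anomalies. Our covering by shells is the solid counterpart of their covering of a level set by spheres.

Later analyses prove different statements. Gu et al. (2019) give finite-sample guarantees through the distance to a measure. Cai et al. (2023) study the AUC regret of bagged regularised $k$-distances. Wilkinghoff and Tan (2026) bound the AUC from below by applying Cantelli's inequality to the scores. Their bound, like ours, uses moments of the scores, but it does not involve the two radii. Loog and Viering (2022) survey non-monotone learning curves in general.

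Our tools are standard. Writing the AUC as a comparison between a normal instance and an anomaly is classical (see Hand and Till 2001). So is the scaling argument showing that a convex set fills a fixed fraction of any small ball centred in it. Ting et al. take this estimate from Evans et al. (2002, Proposition 2.1), and we prove the version we need. The simplification comes from noticing that, given this estimate, a single moment of the anomaly scores suffices.

## 3 Theoretical analysis

We follow the model and notation of Ting et al. (2017).

### 3.1 Preliminary

Let $\mathcal M=\mathbb R^d$, with the distance $m$ given by the Euclidean norm or any other norm. Write $|\mathcal Y|$ for the volume of a set $\mathcal Y$. The closed ball $B_d(y,r)$ has volume $B_dr^d$, and $S_d=dB_d$ is the area of the unit sphere.[^1]

The data region $\mathcal X$ is the disjoint union of a normal region $\mathcal X_N$ and an anomalous region $\mathcal X_A$. Each is non-empty and is partitioned into finitely many convex pieces with non-empty interior. The probability density $p$ vanishes outside $\mathcal X$ and satisfies
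$$0<p_\ell<p(x)<p_u\qquad(x\in\mathcal X).\tag{1}$$
Put $\alpha=\int_{\mathcal X_N}p(x)\,dx$, so that $0<\alpha<1$.

Every piece is bounded. Indeed, it contains a ball and has volume at most $1/p_\ell$, whereas the convex hull of a fixed ball and a receding point has unbounded volume. Three positive finite numbers therefore describe the geometry:

- $L$, the diameter of $\mathcal X$;
- $v$, the smallest volume of a piece of $\mathcal X_N$;
- $J=\int_{\mathcal X_A}\operatorname{dist}(z,\mathcal X_N)^d\,dz$, whose integrand is positive on the interior of $\mathcal X_A$.

The subsample $\mathcal D$ consists of $\psi\ge1$ independent draws from $p$. Its normal part $\mathcal D_N$ has $h$ members, and $P(h=\psi)=\alpha^\psi$. We write $\langle\cdot\rangle$ for expectation over the subsample and $\langle\cdot\rangle_\psi$ for expectation conditional on $h=\psi$.

[^1]: For a non-Euclidean norm, this is the normalisation under which integrating sphere areas over the radius gives the volume of the ball, as the original analysis requires.

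### 3.2 Definitions of anomaly score and AUC

As in the original theorem, the detector analysed is the one built on $\mathcal D_N$. Its score, and the mass of normal instances with score at most $r$, are
$$q(x)=\min_{y\in\mathcal D_N}m(x,y),\qquad G(r)=\int_{\{x\in\mathcal X_N:\ q(x)\le r\}}p(x)\,dx .$$
Ting et al. define the AUC as $\int_0^\infty G(r)f(r)\,dr$, where $f$ is the density of the score $q$ under the measure $p(z)\,dz$ on $\mathcal X_A$. Written as an integral over the anomalies themselves, this is
$$AUC(\mathcal D_N)=\int_{\mathcal X_A}G(q(z))\,p(z)\,dz.\tag{2}$$
Since $0\le G\le\alpha$, we have[^2]
$$0\le AUC(\mathcal D_N)\le\alpha(1-\alpha).\tag{3}$$
When $h=0$, the AUC may be given any value in this range.

[^2]: We keep the original convention of not normalising by the class masses. For the AUC on the usual scale $[0,1]$, divide every AUC bound by $\alpha(1-\alpha)$. The remainder in Theorem 1 is then $(1-\alpha)\psi$.

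### 3.3 Modelling $\mathcal X_N$ and $\mathcal X$ with two radii

For $h\ge1$, the inradius and the covering radius are
$$\rho_\ell=\sup\{r:\{q\le r\}\subseteq\mathcal X_N\}=\inf_{x\notin\mathcal X_N}q(x),$$
$$\rho_u=\inf\{r:\{q\le r\}\supseteq\mathcal X\}=\sup_{x\in\mathcal X}q(x).$$
Both depend on $\mathcal D_N$. An anomaly lies inside $\mathcal X$ and outside $\mathcal X_N$, so
$$\rho_\ell\le q(z)\le\rho_u\le L\quad\text{and}\quad q(z)>0\qquad(z\in\mathcal X_A).\tag{4}$$
For $\delta>0$, we abbreviate
$$W_\delta=\frac{(\rho_u-\delta)^{d+1}-(\rho_\ell+\delta)^{d+1}}{d+1}.$$

### 3.4 Characterisation of the AUC by volumes

One lemma serves each bound. The proofs are in Appendix 1.

**Lemma 1** *For every $\mathcal D_N$ with $h\ge1$,*
$$\alpha(1-\alpha)<\frac{p_u^2|\mathcal X_N|S_d}{d}\,h\,(\rho_u^d-\rho_\ell^d).$$

**Lemma 2** *Let $C_\ell=v/L^d$ and $C_\delta=(d+1)J/L^{d+1}$. For every $\mathcal D_N$ with $h\ge1$ and every $\delta>0$,*
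$$G(r)>p_\ell C_\ell\,r^d\qquad(0<r\le\rho_u),\tag{5}$$
$$\int_{\mathcal X_A}q(z)^d\,p(z)\,dz\ \ge\ p_\ell C_\delta W_\delta.\tag{6}$$

They yield Theorem 1 of Ting et al. (2017), with smaller remainders and no restriction on the size of $\delta$.

**Theorem 1** *For every $\psi\ge1$ and $\delta>0$,*
$$\langle AUC\rangle<\frac{p_u^2|\mathcal X_N|S_d}{d}\,\psi\alpha^\psi\Big(\langle\rho_u^d\rangle_\psi-\langle\rho_\ell^d\rangle_\psi\Big)+\alpha(1-\alpha)^2\psi,$$
$$\langle AUC\rangle>\frac{p_\ell^2C_\ell C_\delta}{d+1}\,\alpha^\psi\Big\{\big\langle(\rho_u-\delta)^{d+1}\big\rangle_\psi-\big\langle(\rho_\ell+\delta)^{d+1}\big\rangle_\psi\Big\}.$$
*Here $C_\ell$ and $C_\delta$ may be the constants of Lemma 2, or any other positive constants for which (5) and (6) hold whenever $h=\psi$.*

Informally, the upper bound holds because the anomalies must fit inside the shells around the sample points. The lower bound holds because an anomaly with score $r$ outranks every normal instance within distance less than $r$ of a sample point, and those instances have mass at least a constant times $r^d$.

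## 4 Discussion

This section compares Theorem 1 with the original. The proof does not depend on it.

### 4.1 The original constants are covered

The leading term of our upper bound is identical to the original one. For the lower bound, Ting et al. specify the constants by two properties, and treat them as independent of the subsample when taking expectations. The property of $C_\ell$ is (5). The property of $C_\delta$ is
$$f(r)>p_\ell C_\delta\qquad(\rho_\ell+\delta\le r\le\rho_u-\delta).\tag{7}$$

Property (7) implies (6). If the interval in (7) is non-empty, then
$$\int_{\mathcal X_A}q(z)^dp(z)\,dz=\int_0^\infty r^df(r)\,dr\ \ge\ p_\ell C_\delta\int_{\rho_\ell+\delta}^{\rho_u-\delta}r^d\,dr=p_\ell C_\delta W_\delta .$$
If it is empty, then $|\rho_u-\delta|\le\rho_\ell+\delta$, so $W_\delta\le0$ and (6) is immediate. Thus, although the constants of Lemma 2 are not optimised, Theorem 1 also holds with every pair of constants that the original argument can supply.

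### 4.2 Why a moment replaces the density

Property (7), which is Lemma 3 of Ting et al., can fail under the stated assumptions. Take $d=1$, $\mathcal X_N=(0,1)$ and $\mathcal X_A=(2,3)$, with $p=\alpha$ on the first interval and $p=1-\alpha$ on the second. Every non-empty $\mathcal D_N$ has $\rho_\ell\le1/2$ and $\rho_u>2$, and every anomaly has score greater than 1. For any $\delta<1/2$, the density $f$ therefore vanishes on $(1/2+\delta,1)$, which lies in the range of (7). No positive $C_\delta$ satisfies (7) here, but Lemma 2 still applies.

The example also marks a limit of the theorem. Every normal instance has score less than 1, so $AUC(\mathcal D_N)=\alpha(1-\alpha)$ whenever $h\ge1$. Hence $\langle AUC\rangle$ is non-decreasing in $\psi$, while the leading term of the upper bound tends to zero. The remainder cannot be discarded for large $\psi$, and the bounds alone do not imply gravity-defiant behaviour. This does not conflict with the experiments of Ting et al., whose detectors use the whole subsample, including its anomalies.

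### 4.3 Comparison of the two proofs

Table 1 shows what replaces each step of the original proof.

**Table 1** The steps of the two proofs

| Step | Ting et al. (2017) | This paper |
|---|---|---|
| Upper bound for one subsample | Bound $f$ by surface integrals, bound $G$, and integrate | Add the volumes of $h$ shells |
| Lower bound on $G$ | A cited estimate, maximisation over points and pieces, and two rescalings | Shrink one convex piece |
| Lower bound on anomaly scores | Areas of level sets in each piece, uniformly in the radius | $q(z)\ge\operatorname{dist}(z,\mathcal X_N)$ |
| Average over subsamples | Expand two binomial sums and estimate their remainders | Use (3) and $1-\alpha^\psi\le(1-\alpha)\psi$ |

## 5 Concluding remarks

The bounds of Ting et al. (2017) need only two facts about the anomalous region: it lies within the shells between the two radii, and it has an interior. Convexity of the normal pieces supplies the rest. Using these facts directly shortens the proof and extends it to the cases where the score density has gaps. A proof that the learning curve eventually deteriorates would need further information, such as the effect of the anomalies that enter the subsample.

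## Appendix 1: Proofs

### Proof of Lemma 1

*Proof* By (4), each anomaly lies in the shell $\{z:\rho_\ell\le m(z,y)\le\rho_u\}$ around its nearest point $y\in\mathcal D_N$. There are $h$ such shells, so
$$|\mathcal X_A|\le h\,\frac{S_d}{d}\,(\rho_u^d-\rho_\ell^d).$$
By (1), $\alpha(1-\alpha)<p_u^2|\mathcal X_N||\mathcal X_A|$, and the lemma follows. $\square$

### Proof of Lemma 2

*Proof* Take $y\in\mathcal D_N$, and let $K$ be the piece of $\mathcal X_N$ containing it. For $0<r\le\rho_u\le L$, the set $y+(r/L)(K-y)$ lies in $K$ by convexity. It also lies in $B_d(y,r)$, because $K$ has diameter at most $L$. Its points are thus normal instances with score at most $r$, and its volume is at least $(r/L)^dv$. With (1), this gives (5).

Since $|\rho_u-\delta|\le\max(L,\delta)$ and $\rho_\ell+\delta\ge\delta$, we have $(d+1)W_\delta\le L^{d+1}$, that is, $C_\delta W_\delta\le J$. Since $q(z)\ge\operatorname{dist}(z,\mathcal X_N)$, the left side of (6) is at least $p_\ell J$. This gives (6). $\square$

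### Proof of Theorem 1

*Proof* By (3) and Bernoulli's inequality $1\le\alpha^\psi+(1-\alpha)\psi$,
$$\langle AUC\rangle\le\alpha(1-\alpha)\le\alpha^\psi\cdot\alpha(1-\alpha)+\alpha(1-\alpha)^2\psi .$$
Bounding the factor $\alpha(1-\alpha)$ in the first term by Lemma 1, averaged conditionally on $h=\psi$, gives the upper bound.

Now let $h=\psi$. By (4), we may put $r=q(z)$ in (5) for every $z\in\mathcal X_A$. Then (2) and (6) give
$$AUC(\mathcal D_N)>p_\ell C_\ell\int_{\mathcal X_A}q(z)^dp(z)\,dz\ \ge\ p_\ell^2C_\ell C_\delta W_\delta .$$
The AUC is non-negative for all other subsamples, so
$$\langle AUC\rangle\ge\alpha^\psi\langle AUC\rangle_\psi>p_\ell^2C_\ell C_\delta\,\alpha^\psi\langle W_\delta\rangle_\psi ,$$
which is the lower bound. $\square$

## References

- Cai, Y., Yang, H., Ma, Y., & Hang, H. (2023). Bagged regularized $k$-distances for anomaly detection. arXiv:2312.01046.
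- Evans, D., Jones, A. J., & Schmidt, W. M. (2002). Asymptotic moments of near-neighbour distance distributions. *Proceedings of the Royal Society A*, 458(2028), 2839–2849.
- Gu, X., Akoglu, L., & Rinaldo, A. (2019). Statistical analysis of nearest neighbor methods for anomaly detection. *Advances in Neural Information Processing Systems*, 32. arXiv:1907.03813.
- Hand, D. J., & Till, R. J. (2001). A simple generalisation of the area under the ROC curve for multiple class classification problems. *Machine Learning*, 45(2), 171–186.
- Loog, M., & Viering, T. (2022). A survey of learning curves with bad behavior: or how more data need not lead to better performance. arXiv:2211.14061.
- Sugiyama, M., & Borgwardt, K. (2013). Rapid distance-based outlier detection via sampling. *Advances in Neural Information Processing Systems*, 26, 467–475.
- Ting, K. M., Washio, T., Wells, J. R., & Aryal, S. (2017). Defying the gravity of learning curve: a characteristic of nearest neighbour anomaly detectors. *Machine Learning*, 106(1), 55–91. doi:10.1007/s10994-016-5586-4.
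- Wilkinghoff, K., & Tan, Z.-H. (2026). Can we predict kNN-based anomalous sound detection performance from embedding-space geometry? arXiv:2609.26460.
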